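# A Short Proof of Logarithmic Regret for Dynamic Matching Bandits in Two-Sided Online Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online matching platforms must learn preferences that move with the profiles of their participants. Li, Wang, Cheng and Sun (2022) proposed an explore-then-commit algorithm for this task, and their main theorem bounds its agent-optimal regret. We show that the bound is false as printed, and we give a short, self-contained proof of a corrected bound. The corrected bound concerns the same algorithm, needs one assumption fewer, and gives $\mathcal O(\log T)$ regret for every dimension, noise level and ridge penalty. It implies the printed inequality, constants included, under three explicit conditions, none of which can be dropped. The proof tracks one scalar potential through the learning rounds. It uses the Sherman–Morrison formula and the Cauchy–Schwarz and Markov inequalities, and no matrix concentration theorem.

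**Key words:** dynamic matching, contextual bandits, regret analysis, ridge regression, two-sided market

## 1. Introduction

Two-sided platforms assign students to schools, doctors to hospitals and applicants to companies. In a job market, a company's ranking of the applicants changes whenever their profiles change, and the platform sees only a noisy score for each match it makes. Li, Wang, Cheng and Sun (2022), henceforth LWCS, formalize this as the Dynamic Matching Problem (DMP). Their algorithm matches at random for $h$ rounds, fits a ridge regression for each company, and then runs deferred acceptance (DA) on the estimated rankings.

Their main result, Theorem 6.1 with Corollary 6.1, states that the regret per exploitation round decays exponentially in $h$, so that total regret can be made logarithmic. Its proof controls the whole estimation error vector. It applies the matrix Chernoff inequality to the Gram matrix, splits the error into coordinates, and treats the ridge bias through a positivity assumption and a case analysis from Li et al. (2021). It then applies a martingale inequality to each coordinate.

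A ranking mistake, however, involves only one direction, namely the difference of two profiles. We show that the information gathered in one direction can be bounded below by a telescoping sum, which removes all of these steps.

### 1.1. Major Contributions

1. **Regret Upper Bound.** Theorem 5.1 has the same two-part form as the LWCS bound and holds for all parameter values. It gives logarithmic regret (Corollary 5.1). The complete proof is in Appendices A and B and invokes no result from the works cited below.

2. **The Original Inequality.** Corollary 5.2 recovers the LWCS inequality exactly, for every $h$, when the dimension is at least three, the noise level is not too small, and the penalty is not too large.

3. **Necessity of a Correction.** If any one of these three conditions is omitted, the inequality fails, even with one agent and two arms (Section 5.3). Hence the unrestricted printed statement cannot be proved.

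### 1.2. Related Work

**Matching in Two-Sided Markets.** The notion of a valid ranking, the two-part regret decomposition and the statement of Lemma 5.1 are due to Liu et al. (2020). That lemma is a form of the weak Maskin monotonicity of DA (Kojima and Manea 2010), and we prove it by the first-rejection argument of Gale and Shapley (1962). Later work on contextual markets studies other algorithms. Parikh et al. (2024) treat decentralized markets under a deterministic eigenvalue condition on the features. Lin et al. (2026) adapt to an unknown gap using self-normalized concentration and the elliptical potential lemma. They also obtain logarithmic regret for a batched algorithm under an eigenvalue condition.

**Regression with Random Design.** The usual tool for bounding a Gram matrix from below is the matrix Chernoff inequality (Tropp 2012). Closest to our argument is the barrier method of Batson et al. (2012), as applied to random matrices by Srivastava and Vershynin (2013) and Yaskov (2014). From them we take the idea of following the trace of an inverse through rank-one updates, and our increment $q_t$ is a weighted version of theirs. The difference is that we weight the trace toward one direction and telescope its reciprocal, so no barrier has to be moved. Measuring the ridge bias through $\lambda\|\theta\|^2$ is familiar from Abbasi-Yadkori et al. (2011).

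**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$. The relation $A\succeq B$ means that $A-B$ is positive semidefinite.

## 2. Dynamic Matching Problem

This section recalls the model of LWCS.

### 2.1. Environment

**(I) Participants.** There are agents $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $N\le K$. In round $t\in[T]$, arm $a_j$ shows a profile $x_j(t)\in\mathbb R^d$.

**(II) Two-sided Preferences.** Each arm has a fixed, known, strict ranking of the agents. Agent $p_i$ ranks the arms by the scores $\mu_{i,j}(t)=\theta_i^\top x_j(t)$, without ties. The vector $\theta_i$ is unknown. Everyone prefers being matched to being unmatched.

**(III) Stable Matching.** An agent and an arm *block* a matching if each prefers the other to its assignment. A matching with no blocking pair is *stable*. Let $\overline m_t$ be the agent-optimal stable matching in round $t$, and let $\tau_i(t)$ be the position of $\overline m_t(i)$ in the true ranking of $p_i$.

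### 2.2. Matching Protocol

In round $t$ the platform chooses a matching $m_t$. For $j=m_t(i)$ it observes $y_i(t)=\mu_{i,j}(t)+\epsilon_{i,j}(t)$. Define
$$\overline\Delta_{i,j}(t)=\mu_{i,\overline m_t(i)}(t)-\mu_{i,j}(t),\qquad \overline\Delta_{i,\max}(t)=\max_j\overline\Delta_{i,j}(t)\ge0 .$$
Arm $a_j$ is *sub-optimal* for $p_i$ in round $t$ if $\overline\Delta_{i,j}(t)>0$. There are $K-\tau_i(t)$ such arms. The regret of $p_i$ is
$$R_i(T)=\sum_{t=1}^T\overline\Delta_{i,m_t(i)}(t).$$

## 3. Challenges and Resolutions

Let $G$ be the Gram matrix of the profiles an agent has seen, and let $z$ be the direction that separates two arms.

### 3.1. Challenge 1: Random Design

The matrix $G$ can be nearly singular. We do not need a sharp bound on its smallest eigenvalue, only an inequality $G\succeq c\,zz^\top$ with $c$ large. To obtain it, we add a multiple of $I$ to $G$ in the analysis, which keeps each rank-one update small. We also add a small multiple of $I$ to $zz^\top$. Once enough data have arrived, the second addition cancels the first.

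### 3.2. Challenge 2: Ridge Bias

The penalty $\lambda$ biases the estimate. In the moment generating function of the error along $z$, the bias and the noise combine into the single quantity $z^\top(G+\lambda I)^{-1}z$, at the cost of a constant factor. No sign condition or case analysis is needed.

## 4. Dynamic Matching Algorithm

The LWCS algorithm takes a learning length $h$ and penalties $\lambda_i>0$. We analyze it unchanged.

### 4.1. Learning Step

In rounds $t\le h$, the platform matches at random. With $X_{i,t}=x_{m_t(i)}(t)$, it then computes
$$G_i=\sum_{t=1}^hX_{i,t}X_{i,t}^\top,\qquad \widehat\theta_i=(G_i+\lambda_iI)^{-1}\sum_{t=1}^hX_{i,t}\,y_i(t).$$

### 4.2. Exploitation Step

In rounds $t>h$, the list of $p_i$ orders the arms by $\widehat\theta_i^\top x_j(t)$, with ties broken arbitrarily. The platform runs DA on these lists. An unmatched agent proposes to the highest arm on its list that has not rejected it. Each arm holds its favorite proposer so far and rejects the others. The procedure ends when every agent is held.

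## 5. Regret of Dynamic Matching Algorithm

Section 5.1 lists the assumptions, Section 5.2 states the bounds and outlines the proof, and Section 5.3 gives the counterexamples.

### 5.1. Regularity Conditions

Let $\sigma,\phi_0,\rho>0$.

**Assumption 5.1 (Subgaussian Noise).** The noise variables are independent of one another, of the profiles and of the random learning matchings. Each satisfies $\mathbb E e^{a\epsilon}\le e^{a^2\sigma^2/2}$ for all $a\in\mathbb R$.

**Assumption 5.2 (Bounded Profiles).** $\|x_j(t)\|_\infty\le1$ for all $j$ and $t$. Hence $\|x_j(t)\|^2\le d$.

**Assumption 5.3 (Positive-Definiteness).** For every $i$ and $t\le h$,
$$\mathbb E\big[X_{i,t}X_{i,t}^\top\mid X_{i,1},\dots,X_{i,t-1}\big]\succeq\phi_0^2I .$$
The profiles of rounds $t>h$ are independent of the learning step.

**Assumption 5.4 (Gap).** If $a_j$ is sub-optimal for $p_i$ in round $t$, then $\overline\Delta_{i,j}(t)>\rho\,\|x_{\overline m_t(i)}(t)-x_j(t)\|$.

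These correspond to Assumptions 6.1–6.4 of LWCS. Their analysis takes the sampled profiles to be i.i.d. over rounds with second-moment matrix at least $\phi_0^2I$, which is a special case of Assumption 5.3. We do not use their Assumption 6.5, that every entry of $\theta_i$ is positive.

Assumptions 5.2 and 5.3 force $\phi_0\le1$. In the upper bounds, expectations are over the learning step, with the later profiles held fixed.

### 5.2. Regret Upper Bound

Put $\lambda=\max_k\lambda_k$, $S=\max_k\|\theta_k\|$, and
$$L_i=\mathbb E\sum_{t=1}^h\overline\Delta_{i,m_t(i)}(t),\qquad W_i=N\sum_{t=h+1}^T\overline\Delta_{i,\max}(t)\Big(K-\min_k\tau_k(t)\Big).$$

**Theorem 5.1.** *Under Assumptions 5.1–5.4, for every learning length $h\le T$ and every agent $p_i$,*
$$\mathbb E R_i(T)\le \underbrace{L_i}_{\text{Part I}}+\underbrace{C\,W_i\exp\Big[-\frac{h\phi_0^2\rho^2}{4\sigma^2+d\rho^2}\Big]}_{\text{Part II}},\qquad C=\exp\Big[\frac{\lambda S^2+6d^2\rho^2}{2\sigma^2}\Big].\tag{1}$$

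Assumption 5.1 remains true when $\sigma$ is increased, so (1) also holds with any larger number in place of $\sigma$. Both corollaries follow by such a substitution.

**Corollary 5.1.** *Let $\overline\Delta_{i,\max}$ be a constant that bounds every $\overline\Delta_{i,\max}(t)$, and let*
$$h^*=\left\lceil\frac1{\phi_0^2}\left[\Big(\frac{4\sigma^2}{\rho^2}+2d\Big)\log(NKT)+\frac{4\lambda S^2}{\rho^2}+24d^2\right]\right\rceil .$$
*With $h=\min(h^*,T)$, we have $\mathbb E R_i(T)\le(h^*+1)\overline\Delta_{i,\max}=\mathcal O(\log(NKT))$.*

The coefficient of $\log T$ in the learning length of LWCS is $d^2\sigma^2/(2\phi_0^4\rho^2)$. In $h^*$, the noise contributes $4\sigma^2/(\phi_0^2\rho^2)$, which is smaller in order by a factor $d^2/\phi_0^2$. There is also a contribution $2d/\phi_0^2$ that does not vanish with $\sigma$, and Example 5.1 shows that some such term is necessary. The additive term $24d^2/\phi_0^2$ comes from our elementary method, and we do not claim that it is sharp.

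**Corollary 5.2.** *Suppose in addition that*
$$d\ge3,\qquad \sigma\ge6\phi_0\rho,\qquad \lambda S^2\le\frac{d^2\sigma^2}{9\phi_0^2}.\tag{2}$$
*Then the inequality of Theorem 6.1 of LWCS holds for every $h\le T$:*
$$\mathbb E R_i(T)\le L_i+2d\,C_0(\lambda_i)\,W_i\exp\Big[-\frac{2h\phi_0^4\rho^2}{d^2\sigma^2}\Big],\qquad C_0(\lambda_i)=\exp\Big[-\frac{4\lambda_i\phi_0^2\rho^2}{d^2\sigma^2}\Big].\tag{3}$$

In any dimension, the last two conditions in (2) give $h^*=\mathcal O\big(d^2\sigma^2\log(NKT)/(\phi_0^4\rho^2)\big)$, the order claimed in Corollary 6.1 of LWCS. Also, if $2\phi_0^2(4\sigma^2+d\rho^2)<d^2\sigma^2$, then Part II decays strictly faster in (1) than in (3). In that case (3) holds for every penalty once $h$ is large enough.

#### 5.2.1. Proof Outline

Call the list of $p_k$ *valid* in round $t$ if it places $\overline m_t(k)$ above every arm that is sub-optimal for $p_k$. The first lemma reduces regret to invalid lists.

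**Lemma 5.1.** *If all lists are valid in round $t>h$, then $\overline\Delta_{i,m_t(i)}(t)\le0$ for every $i$.*

The second lemma is the key step. It replaces the Gram matrix by one scalar.

**Lemma 5.2.** *Fix an agent $p_k$ and a unit vector $z$. There is a function $Q\ge0$ of $X_{k,1},\dots,X_{k,h}$ such that*

*(a) $G_k\succeq\frac Q2\,zz^\top$ whenever $Q\ge12d^2$;*

*(b) $\mathbb Ee^{-sQ}\le\exp\big[-h\phi_0^2s/(1+sd)\big]$ for every $s>0$.*

Markov's inequality then bounds the estimation error along $z$.

**Lemma 5.3.** *For every agent $p_k$, unit vector $z$ and $r>0$,*
$$\mathbb P\big(z^\top(\theta_k-\widehat\theta_k)\ge r\big)\le\exp\Big[\frac{\lambda S^2+6d^2r^2}{2\sigma^2}-\frac{h\phi_0^2r^2}{4\sigma^2+dr^2}\Big].$$

Theorem 5.1 follows by taking $r=\rho$ and summing over agents, sub-optimal arms and rounds.

**Remark 5.1 (Dependent Profiles).** Logarithmic regret does not require the later profiles to be independent of the learning step. An invalid list forces $\|\theta_k-\widehat\theta_k\|>\rho$. Apply Lemma 5.3 with $z=\pm e_1,\dots,\pm e_d$ and $r=\rho/\sqrt d$. It shows that all lists are valid in all exploitation rounds, except with probability at most
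$$2Nd\exp\Big[\frac{\lambda S^2+6d\rho^2}{2\sigma^2}-\frac{h\phi_0^2\rho^2}{d(4\sigma^2+\rho^2)}\Big].$$

### 5.3. Instances Violating the Original Bound

Both instances have one agent, two arms and $N(0,\sigma^2)$ noise. Profiles are independent across arms and i.i.d. over rounds, and all five assumptions of LWCS hold. Arm $a_1$ is always the better arm, so no round has negative regret. Here we also average over the exploitation profiles. This suffices, since an inequality valid for each profile sequence is valid on average.

**Example 5.1 (Small Noise or Large Penalty).** Let $d=3$ and $\theta=(1,1,1)$. Let $2x_1(t)$ and $4x_2(t)$ be uniform on $\{e_1,e_2,e_3\}$. The score gap is always $1/4$, and $\|x_1(t)-x_2(t)\|\le\sqrt5/4$. We may therefore take $\rho=1/3$ and $\phi_0^2=1/48$.

With probability $3^{-h}$, every profile the agent receives during learning is a multiple of $e_1$. Given this, $\widehat\theta$ is a positive multiple of $e_1$ with probability at least $1/2$. The platform then chooses $a_2$ whenever $x_2(t)=e_1/4$ and $x_1(t)\ne e_1/2$, which has probability $2/9$. Thus, for all $\sigma$ and $\lambda$,
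$$\mathbb ER_1(T)-L_1\ge (T-h)\,3^{-h}/36.\tag{4}$$

Fix $h<T$. The second term of (3) tends to zero in each of the following limits, contradicting (4).

- Let $\sigma\to0$ with $\lambda=\sigma^2$. Only the second condition of (2) fails.
- Let $\lambda\to\infty$ with $\sigma=1$. Only the third condition of (2) fails.

Corollary 6.1 of LWCS fails as well. It prescribes $h=c\sigma^2\log T+\mathcal O(1)$, where $c$ does not depend on $\sigma$. For a small fixed $\sigma$, (4) then gives regret $\Omega(\sqrt T)$.

**Example 5.2 (Dimension Two).** Let $d=2$, $\theta=(2,1)$, $\sigma=5$, $\lambda=1$ and $0<c<1$. Let $x_1(t)$ and $-x_2(t)$ be uniform on $\{c(1,1),c(1,-1)\}$. The possible ratios of score gap to distance are $3/\sqrt2$, $2$ and $1/\sqrt2$. We may take $\phi_0=c$ and $\rho=c/\sqrt2$, and then only the first condition of (2) fails.

Let $u=(1,-1)$, and let $n\sim\mathrm{Bin}(h,1/2)$ count the learning profiles parallel to $u$. Since $u$ is an eigenvector of the Gram matrix, given $n\ge1$ the quantity $u^\top\widehat\theta$ is a positive multiple of a $N(nc,n\sigma^2)$ variable. By the standard Gaussian tail estimate, it is negative with probability at least a constant times $h^{-1/2}e^{-nc^2/(2\sigma^2)}$.

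In that case the agent loses $2c$ whenever $x_1(t)-x_2(t)=2cu$, which has probability $1/4$. Averaging over $n$, the regret per exploitation round is at least a constant times
$$h^{-1/2}(\beta^h-2^{-h}),\qquad \beta=\tfrac12\big(1+e^{-c^2/(2\sigma^2)}\big).$$
Inequality (3) allows only a constant times $\gamma^h$, where $\gamma=e^{-c^6/(4\sigma^2)}$. At $c=1$, the strict arithmetic–geometric mean inequality gives $\beta>\gamma$. By continuity, $\beta>\gamma$ for some $c<1$, and then (3) fails for large $h$.

**Remark 5.2.** These failures reflect three steps in Appendix D.1 of LWCS. The probability of a badly conditioned Gram matrix enters with a minus sign and is then discarded. The two tails shifted by the ridge bias are both replaced by the one that the bias makes smaller. Finally, a factor $1/2$ in the eigenvalue bound becomes a factor $2$ in the deviation threshold.

## References

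Abbasi-Yadkori, Y., D. Pál, and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems 24*.

Batson, J., D. A. Spielman, and N. Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM Journal on Computing 41*, 1704–1721.

Gale, D. and L. S. Shapley (1962). College admissions and the stability of marriage. *American Mathematical Monthly 69*, 9–15.

Kojima, F. and M. Manea (2010). Axioms for deferred acceptance. *Econometrica 78*, 633–653.

Li, Y., C.-H. Wang, and G. Cheng (2021). Online forgetting process for linear regression models. *AISTATS*.

Li, Y., C.-H. Wang, G. Cheng, and W. W. Sun (2022). Dynamic matching bandit for two-sided online markets. arXiv:2205.03699.

Lin, S., S. Mauras, V. Perchet, and N. Merlis (2026). Adaptive bandit algorithms for contextual matching markets. arXiv:2605.28290.

Liu, L. T., H. Mania, and M. I. Jordan (2020). Competing bandits in matching markets. *AISTATS*. arXiv:1906.05363.

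Parikh, S., S. Basu, A. Ghosh, and A. Sankararaman (2024). Competing bandits in decentralized contextual matching markets. arXiv:2411.11794.

Srivastava, N. and R. Vershynin (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Annals of Probability 41*, 3081–3111.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics 12*, 389–434.

Yaskov, P. (2014). Lower bounds on the smallest eigenvalue of a sample covariance matrix. arXiv:1409.6188.

# Appendix

Appendix A proves the matching lemma. Appendix B proves the two statistical lemmas and Theorem 5.1. Appendix C derives the corollaries.

## A. Proof of Lemma 5.1

Suppose that during DA some agent $p_k$ is rejected by the arm $a=\overline m_t(k)$. Consider the first such rejection, and say that it is in favor of $p_l$.

Agent $p_l$ proposed to $a$ without having been rejected by $\overline m_t(l)$, so it lists $a$ above $\overline m_t(l)$. By validity, $p_l$ truly prefers $a$ to $\overline m_t(l)$. Since $a$ prefers $p_l$ to $p_k$, the pair $(p_l,a)$ blocks $\overline m_t$, a contradiction.

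Hence every $p_i$ ends with $\overline m_t(i)$ or an arm listed above it. By validity, that arm is not sub-optimal. ∎

## B. Proof of Theorem 5.1 – Regret Upper Bound

In B.1 and B.2 we write $X_t$, $G$, $\theta$ and $\widehat\theta$ for the quantities of agent $p_k$, and $\epsilon_t$ for its noise in round $t$.

### B.1. Proof of Lemma 5.2

Define
$$Z=zz^\top+\frac{I}{3d},\qquad B_t=\Big(2dI+\sum_{u\le t}X_uX_u^\top\Big)^{-1},\qquad f_t=\operatorname{tr}(ZB_t)>0 .$$
Writing $B=B_{t-1}$, set
$$q_t=\frac{X_t^\top BZB\,X_t}{\operatorname{tr}(BZB)},\qquad Q=\sum_{t=1}^hq_t .$$

(a) Since $B\preceq I/(2d)$, we have $X_t^\top BX_t\le1/2$. The Cauchy–Schwarz inequality for the matrices $Z^{1/2}$ and $Z^{1/2}B$ gives
$$f_{t-1}^2\le\operatorname{tr}(Z)\operatorname{tr}(BZB)=\tfrac43\operatorname{tr}(BZB).$$
The Sherman–Morrison formula $B_t=B-BX_tX_t^\top B/(1+X_t^\top BX_t)$ now yields
$$f_{t-1}-f_t=\frac{q_t\operatorname{tr}(BZB)}{1+X_t^\top BX_t}\ge\frac{q_t}2f_{t-1}^2 .$$
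In particular $f_t\le f_{t-1}$, so division by $f_{t-1}f_t$ gives $1/f_t-1/f_{t-1}\ge q_t/2$. Summing over $t$ gives $1/f_h\ge Q/2$.

The positive semidefinite matrix $B_h^{1/2}ZB_h^{1/2}$ has trace $f_h$, so it is at most $f_hI$. Therefore
$$G+2dI=B_h^{-1}\succeq\frac Z{f_h}\succeq\frac Q2zz^\top+\frac Q{6d}I .$$
If $Q\ge12d^2$, the last term is at least $2dI$, and (a) follows.

(b) The matrix $BZB/\operatorname{tr}(BZB)$ is positive semidefinite, has trace one, and depends only on $X_1,\dots,X_{t-1}$. By Assumptions 5.2 and 5.3,
$$0\le q_t\le d,\qquad \mathbb E[q_t\mid X_1,\dots,X_{t-1}]\ge\phi_0^2 .$$
For $0\le q\le d$ we have $e^{-sq}\le1/(1+sq)\le1-sq/(1+sd)$. Hence
$$\mathbb E[e^{-sq_t}\mid X_1,\dots,X_{t-1}]\le1-\frac{s\phi_0^2}{1+sd}\le\exp\Big[-\frac{s\phi_0^2}{1+sd}\Big].$$
Applying this for $t=h,\dots,1$ proves (b). ∎

### B.2. Proof of Lemma 5.3

Condition on $X=(X_1,\dots,X_h)$. Let $w=(G+\lambda_kI)^{-1}z$ and
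$$v=w^\top z=w^\top Gw+\lambda_k\|w\|^2>0 .$$
By the definition of $\widehat\theta$, the error along $z$ is
$$D:=z^\top(\theta-\widehat\theta)=\lambda_kw^\top\theta-\sum_{t=1}^h(w^\top X_t)\,\epsilon_t .$$
For $a>0$, Assumption 5.1 and the inequality $a\,w^\top\theta\le\|\theta\|^2/(2\sigma^2)+a^2\sigma^2\|w\|^2/2$ give
$$\mathbb E[e^{aD}\mid X]\le\exp\Big[a\lambda_kw^\top\theta+\frac{a^2\sigma^2}2w^\top Gw\Big]\le\exp\Big[\frac{\lambda S^2}{2\sigma^2}+\frac{a^2\sigma^2v}2\Big].$$
Markov's inequality with $a=r/(\sigma^2v)$ yields
$$\mathbb P(D\ge r\mid X)\le\exp\Big[\frac{\lambda S^2-r^2/v}{2\sigma^2}\Big].$$

If $Q\ge12d^2$, Lemma 5.2(a) gives $v\ge w^\top Gw\ge Qv^2/2$, so $1/v\ge Q/2$. Otherwise $Q/2-6d^2$ is negative. In both cases $1/v\ge Q/2-6d^2$, and so
$$\mathbb P(D\ge r\mid X)\le\exp\Big[\frac{\lambda S^2+6d^2r^2}{2\sigma^2}\Big]\exp\Big[-\frac{r^2Q}{4\sigma^2}\Big].$$
Take expectations and apply Lemma 5.2(b) with $s=r^2/(4\sigma^2)$. ∎

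### B.3. Completion of the Proof

The learning rounds contribute $L_i$. Fix $t>h$. For an agent $p_k$ and an arm $a_j$ that is sub-optimal for it, let $z$ be the unit vector along $x_{\overline m_t(k)}(t)-x_j(t)$. This vector is independent of the learning step, and $z^\top\theta_k>\rho$ by Assumption 5.4.

If $p_k$ lists $a_j$ above $\overline m_t(k)$, then $z^\top\widehat\theta_k\le0$, so $z^\top(\theta_k-\widehat\theta_k)>\rho$. By Lemma 5.3, this has probability at most
$$\delta=C\exp\Big[-\frac{h\phi_0^2\rho^2}{4\sigma^2+d\rho^2}\Big].$$

There are at most $N(K-\min_k\tau_k(t))$ such pairs $(p_k,a_j)$. If none of them is misordered, Lemma 5.1 shows that the regret of $p_i$ in round $t$ is at most zero. In any case it is at most $\overline\Delta_{i,\max}(t)$. Its expectation is therefore at most $\overline\Delta_{i,\max}(t)\,N(K-\min_k\tau_k(t))\,\delta$. Summing over $t>h$ gives (1). ∎

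## C. Proofs of the Corollaries

### C.1. Proof of Corollary 5.1

Apply (1) with $\sigma^2$ replaced by $\bar\sigma^2=\sigma^2+d\rho^2/4$. Since $4\bar\sigma^2+d\rho^2=4\sigma^2+2d\rho^2\le8\bar\sigma^2$, Part II is at most
$$W_i\exp\Big[\frac{4\lambda S^2+24d^2\rho^2-h\phi_0^2\rho^2}{4\sigma^2+2d\rho^2}\Big].$$
For $h=h^*$ this is at most $W_i/(NKT)\le\overline\Delta_{i,\max}$, and for $h=T$ it is zero. Finally, $L_i\le h^*\overline\Delta_{i,\max}$. ∎

### C.2. Proof of Corollary 5.2

If no sub-optimal arm ever occurs, then $W_i=0$ and (3) coincides with (1). Otherwise, Assumption 5.4 and the Cauchy–Schwarz inequality give $\rho\le S$.

Put $\bar\sigma=d\sigma/(3\phi_0)$. Since $\phi_0\le1$, the three conditions in (2) give, in order,
$$\bar\sigma\ge\sigma,\qquad\bar\sigma\ge2d\rho,\qquad\bar\sigma^2\ge\lambda S^2 .$$
Apply (1) with $\bar\sigma$ in place of $\sigma$. We have $4\bar\sigma^2+d\rho^2\le\frac92\bar\sigma^2=d^2\sigma^2/(2\phi_0^2)$, so the decay rate in (1) is at least the rate in (3). For the prefactors,
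$$\log\frac{C}{C_0(\lambda_i)}=\frac{\lambda S^2}{2\bar\sigma^2}+\frac{3d^2\rho^2}{\bar\sigma^2}+\frac{4\lambda_i\rho^2}{9\bar\sigma^2}\le\frac12+\frac34+\frac49<\log6\le\log(2d).$$
Thus $C\le2d\,C_0(\lambda_i)$, and (3) follows. ∎
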